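\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\numberwithin{equation}{section}

\title{A Class of Explicitly Solvable Two-Dimensional\\ Stationary Singular Stochastic Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We solve in closed form a class of average cost singular control problems with two state variables and nondegenerate noise. The state is a driftless Brownian motion in a quadrant, with arbitrary nonsingular covariance and Harrison--Reiman reflection directions. It can be pushed downwards in one fixed direction at a proportional cost. The holding cost is linear and does not decrease in the reflection directions. No symmetry or separability is assumed. We prove that reflection at a curve is optimal among all admissible policies, and we give the curve and the optimal cost as integrals of Gauss hypergeometric functions whose parameters are elementary functions of the data. The curve yields asymptotically optimal admission rules for balanced Markovian two-station networks with one arrival stream and such holding costs. For two queues in series with unit rates and unit holding costs, the optimal cost is asymptotic to $\lambda\sqrt q$ as the rejection cost $q$ grows, with an explicit constant $\lambda\approx2.257$.
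\end{abstract}

\noindent{\bf Keywords:} stationary singular stochastic control, free boundary, oblique reflection, hypergeometric functions, admission control.\\

\noindent{\bf AMS Subject Classification:} 93E20, 35R35, 60K25, 33C05.

\section{Introduction}

The stationary singular control of a single stock is well understood. Building on Karatzas \cite{Kar} and Jack and Zervos \cite{JZ}, Alvarez \cite{Al} reduces the choice of optimal reflection boundaries for a linear diffusion to two explicit equations (see also \cite{KXYZ}). He also treats the case where one boundary is exogenous. For driftless Brownian motion with piecewise linear costs he finds the boundaries in closed form and observes that they are proportional to volatility. Many applications, however, involve several interacting stocks. Already with two of them the threshold becomes a curve, and the scale function and speed measure are no longer available to compute it.

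The purpose of this paper is to show that a natural planar counterpart of the piecewise linear problem can nevertheless be solved explicitly. Two stocks follow a driftless Brownian motion with arbitrary nonsingular covariance. They are kept nonnegative by pushes in two directions of Harrison--Reiman type, and they can be reduced in a third direction at a proportional cost. The holding cost is linear and nondecreasing in the first two directions. This is the Brownian model of a balanced two-station network with a controlled arrival stream. It covers queues in series, queues with feedback, and arrivals which bring work to both stations.

We prove that the continuation region is the conformal image of a half-plane under an integral of at most two hypergeometric functions (Theorem \ref{thm:fb}), and that reflection in this region is optimal among all admissible policies (Theorem \ref{thm:opt}). No equation is left to be solved: the exponents are elementary functions of the data, and the remaining constants are quadratures. We then derive comparative statics with respect to volatility and show that the curve is asymptotically optimal for the underlying queueing networks (Theorem \ref{thm:queue}). For two identical exponential queues in series, the rule tolerates exactly twice as many jobs when all of them are downstream as when all are upstream. The best bound on the total number of jobs is asymptotically about $2.3$ per cent more expensive.

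Earlier studies of multidimensional singular control mostly characterize the solution without computing it. The stationary variational inequality is analyzed in \cite{MRT,Hy}. For discounted planar problems, Soner and Shreve \cite{SS} prove regularity of the free boundary, and Budhiraja and Ross \cite{BR} describe it through optimal stopping in a network model. Calvia, Cannerozzi and Ferrari \cite{CCF} characterize optimal policies for a class of multidimensional ergodic problems through Dynkin games. Christensen, Holk Thomsen and Trottner \cite{CHT} extend the cost formula of \cite{Al} to normal reflection in a domain and optimize the domain numerically. The explicit solutions known to us either reduce to one dimension, as in the radial case \cite{Kr}, or have a state variable without noise, as in \cite{DFM}. Our state equation is a planar case of the one in Ata, Harrison and Si \cite{AHS}, whose analytic benchmarks are one-dimensional or decomposable. For queues in series, monotonicity of optimal admission rules goes back to Ghoneim and Stidham \cite{GS}, and optimal switching curves are compared numerically with simpler rules in \cite{VW}. We are not aware of an earlier formula for such a curve.

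Several of our tools come from other fields. Analytic continuation across a planar free boundary by a Schwarz function is classical \cite{LS,Da}. The reduction of free boundary problems with straight fixed sides to Fuchsian equations is due to Polubarinova-Kochina \cite{PK} in the theory of groundwater flow; see also \cite{HK}. Conformal maps were applied to obliquely reflected Brownian motion in a \emph{given} domain in \cite{HLS,TW}. These ideas suggest the form of a candidate. The main work here is to identify the right candidate and to prove, for all parameters in the class, that it is univalent and satisfies the inequalities required for optimality. This is done by a maximum principle for its Hessian (Lemma \ref{lem:convex}).

The problem is stated and solved in Section 2. Section 3 works out two examples, Section 4 treats the queueing networks, and Section 5 concludes.

\section{The Two-Dimensional Stationary Control Problem}

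Let $W$ be a planar Brownian motion on a filtered probability space, with zero drift and nonsingular covariance matrix $\Sigma$. Write $\A=\frac12\tr(\Sigma D^2)$. Let $e_1,e_2$ be the standard basis and $F_j=\R_+e_j$. Whenever $j$ and $k$ appear together, $\{j,k\}=\{1,2\}$. The controlled process is
\begin{equation}\label{state}
X_t=x+W_t+r_1U^1_t+r_2U^2_t-gD_t,\qquad x\in\R_+^2 .
\end{equation}
A policy $Z=(U^1,U^2,D)$ is \emph{admissible} if its components are adapted, right-continuous, nonnegative and nondecreasing, and $X_t\in\R_+^2$ for all $t$. We wish to minimize
\begin{equation}\label{cost}
J(Z)=\limsup_{T\to\infty}\frac1T\,\E\Big[\int_0^Tc(X_t)\,dt+q_1U^1_T+q_2U^2_T+q_dD_T\Big].
\end{equation}
The following assumptions are in force throughout.
\begin{itemize}
\item[(i)] $r_j=e_k-\alpha_je_j$, where $\alpha_1,\alpha_2\ge0$ and $\vartheta:=1-\alpha_1\alpha_2>0$.
\item[(ii)] $g\in\R_+^2$ and $g=\kappa_1r_1+\kappa_2r_2$ with $\kappa_1,\kappa_2>0$.
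\item[(iii)] $c$ is linear, and $c(e_j)>0$ and $c(r_j)\ge0$ for $j=1,2$.
\item[(iv)] $q_1,q_2,q_d\ge0$ and $q:=q_d+\kappa_1q_1+\kappa_2q_2>0$.
\end{itemize}
Condition (i) is that of \cite{HR}, with $r_j$ the direction of reflection on $F_j$. In a network, (iii) says that a service completion does not raise the expected holding cost. We shall often use the identities
\begin{equation}\label{basis}
e_k=r_j+\alpha_je_j,\qquad r_k=\vartheta e_j-\alpha_kr_j .
\end{equation}
After exchanging the coordinates if necessary, there are two cases. In \emph{Case I} both coordinates of $g$ are positive, and (ii) is then automatic. In \emph{Case II} $g$ is a positive multiple of $e_1$, and (ii) means that $\alpha_2>0$.

We identify $\R^2$ with $\mathbb C$ by the real linear map which turns $W$ into a standard Brownian motion, puts $e_1$ on the positive real axis, and gives $e_2$ an argument $\xi\in(0,\pi)$. Explicitly,
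\[
|e_j|^2=(\Sigma^{-1})_{jj},\qquad \cos\xi=-\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}} .
\]
From now on lengths, angles and traces refer to this identification, so that $\A=\frac12\Delta$. The symbols $x_1,x_2$ and $\det$ refer to the original coordinates.

Let $\eps_j,\rho_j,\eta_j\in[0,\pi)$ be the angles from $e_j$ to $g$, to $r_j$, and to the line $\{c=0\}$, each measured by turning from $e_j$ towards $e_k$. Put $\beta_j=\rho_j-\eps_j$. Our assumptions give
\begin{equation}\label{angles}
\eps_1+\eps_2=\xi,\qquad \eta_1+\eta_2=\pi+\xi,\qquad \xi\le\rho_j\le\eta_j<\pi,\qquad \beta_j>0,\qquad \eps_2>0 .
\end{equation}
Since $c(g)>0$, we have $\rho_j<\eta_j$ for at least one $j$. We write $c(z)=\re(\bar hz)$, so that $\arg h=\eta_1-\pi/2$ and $c(e^{i\theta})=|h|\sin(\eta_1-\theta)$. The solution is governed by four further angles.

\begin{lemma}\label{lem:angles}
For $j=1,2$ the equation
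\begin{equation}\label{char}
\sin\theta\,\sin(\theta-\beta_j)=\frac{\sin\beta_j\sin\eps_j\sin\eta_j}{\sin(\eta_j-\eps_j)}
\end{equation}
has two roots $\psi_j\le\varphi_j$ in $[\beta_j,\pi]$, counted with multiplicity. They satisfy $\psi_j+\varphi_j=\pi+\beta_j$ and
\[
\beta_j\le\psi_j\le\eta_j\le\varphi_j\le\pi .
\]
The inner inequalities are strict if $\rho_j<\eta_j$. The outer ones are strict if $\eps_j>0$, and are equalities if $\eps_j=0$. Moreover, the numbers
\[
m=\frac{\pi+\xi-\psi_1-\psi_2}{\pi},\qquad n=\frac{2\pi+\xi-\varphi_1-\varphi_2}{\pi}
\]
belong to $(0,1)$.
\end{lemma}

\begin{proof}
We drop the index. The left side of \eqref{char} equals $\frac12(\cos\beta-\cos(2\theta-\beta))$. It vanishes at $\beta$ and $\pi$, is symmetric about their midpoint, and increases strictly up to the midpoint. The right side is nonnegative and vanishes exactly when $\eps=0$. At $\theta=\eta$ the left side exceeds the right side by
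\[
\sin^2\eta\,\sin(\eta-\rho)/\sin(\eta-\eps)\ge0 .
\]
This proves the claims about the roots. Summing over $j$ and using \eqref{angles}, we get
\[
\xi\le\beta_1+\beta_2<\psi_1+\psi_2<\pi+\xi<\varphi_1+\varphi_2\le2\pi ,
\]
which gives the last claim.
\end{proof}

We can now write down the solution. For $s$ in the upper half-plane $\HH$ define, with principal branches and $\gamma=(\pi+\xi-\theta_1-\theta_2)/\pi$,
\begin{equation}\label{Y}
Y(\theta_1,\theta_2,\mu_1,\mu_2;s)=(-s)^{-\theta_1/\pi}(1-s)^{-\theta_2/\pi}\int_0^1u^{\mu_1-1}(1-u)^{\mu_2-1}(u-s)^{-\gamma}\,du .
\end{equation}
By Euler's formula the integral equals $\mathrm B(\mu_1,\mu_2)(-s)^{-\gamma}\,{}_2F_1(\gamma,\mu_1;\mu_1+\mu_2;1/s)$, where $\mathrm B$ is the beta function. Put
\[
y_1(s)=Y(\varphi_1,\psi_2,m,n;s),\qquad y_2(s)=Y(\psi_1,\varphi_2,n,m;s),
\]
and, taking boundary values from $\HH$,
\begin{equation}\label{y}
y=\begin{cases}\displaystyle\Big(\int_0^1c(y_2(s))\,ds\Big)y_1-\Big(\int_0^1c(y_1(s))\,ds\Big)y_2&\text{in Case I},\\[2mm]
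y_2&\text{in Case II}.\end{cases}
\end{equation}
For a constant $K>0$ let
\begin{equation}\label{z}
z(s)=K\int_{-\infty}^sy(t)\,dt,\qquad \Gamma=z([0,1]),\qquad b_1=z(0),\qquad b_2=z(1),\qquad \lambda^*=c(b_2).
\end{equation}
Finally, let $\nu(x)=\det(g,x)=g_1x_2-g_2x_1$, and let $\sigma_\nu^2$ be the variance of $\nu(W_1)$. The constant $K$ is fixed by
\begin{equation}\label{norm}
q=\frac{2\kappa_1\kappa_2\vartheta}{\sigma_\nu^2}\int_\Gamma(\lambda^*-c)\,d\nu ,
\end{equation}
where $\Gamma$ runs from $b_1$ to $b_2$. The right side is proportional to $K^2$.

\begin{theorem}\label{thm:fb}
Assume (i)--(iv).

(A) The function $z$ maps $\HH$ conformally onto the interior of a compact set $N\subset\R_+^2$, bounded by the segments $[0,b_j]\subset F_j$ and by $\Gamma$. The curve $\Gamma$ is a $C^1$ arc, analytic except at its ends and nowhere tangent to $g$. Along it $x_1$ is nonincreasing, $x_2$ is nondecreasing, and $c\le\lambda^*$. It leaves $b_j$ at the angle $\varphi_j$ to $e_j$, except that in Case II it leaves $b_1$ in the direction $r_1$. In Case I, $c(b_1)=\lambda^*$.

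(B) The right side of \eqref{norm} is positive, so \eqref{norm} determines $K$. For this $K$ there is a convex Lipschitz function $v\in C^2(\R_+^2)$, with $v(0)=0$, $\nabla v(0)=0$ and a bounded, uniformly continuous Hessian, such that
\begin{equation}\label{hjb}
\begin{aligned}
\A v+c&\ge\lambda^*,&&\text{with equality exactly on }N,\\
\partial_gv&\le q,&&\text{with equality on $\Gamma$ and outside }N,\\
\partial_{r_j}v&\ge0,&&\text{with equality on }F_j .
\end{aligned}
\end{equation}
In the interior of $N$ we have $\partial_gv<q$.
\end{theorem}

The identities $c(b_1)=c(b_2)=\lambda^*$ and \eqref{norm} are the planar counterparts of the optimality conditions for the driftless case in \cite{Al}. The proof needs three lemmas. We call $[-\infty,0]$ \emph{side} 1 and $[1,\infty]$ \emph{side} 2 of $\HH$; the two sides meet at $\infty$.

\begin{lemma}\label{lem:y}
The integrals in \eqref{y} and \eqref{z} converge, and $y$ continues analytically across $\R\setminus\{0,1\}$. Let $y^*$ be the holomorphic function on $\HH$ which equals $\bar y$ on $(0,1)$.
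\begin{itemize}
\item[(a)] $y$ has no zeros in $\overline{\HH}\setminus\{0,1\}$. Its argument is $0$ on $(-\infty,0)$ and $\pi+\xi$ on $(1,\infty)$. On $(0,1)$ the argument lies in an interval $I$ of length less than $\pi$ which contains $\eta_1$.
\item[(b)] $z$ is continuous on $\overline{\HH}\cup\{\infty\}$ and maps side $j$ bijectively onto $[0,b_j]\subset F_j$. We have $c(b_1)=\lambda^*$ in Case I, and $c(b_1)<\lambda^*$ in Case II.
\item[(c)] As $s\uparrow1$, $\arg y\to\pi+\xi-\varphi_2$. As $s\downarrow0$, $\arg y\to\varphi_1$ in Case I and $\arg y\to\rho_1$ in Case II.
\item[(d)] On $(-\infty,0)$ we have $\re(e^{i\beta_1}y^*/y)=\cos\beta_1-2\sin\varphi_1\sin(\varphi_1-\beta_1)$.
\end{itemize}
\end{lemma}

\begin{proof}
By the hypergeometric equation \cite[Chapter 2]{AAR}, the integral in \eqref{Y} solves a second order Fuchsian equation with real coefficients. Its exponents are $\{0,\mu_1-\gamma\}$ at $0$, $\{0,\mu_2-\gamma\}$ at $1$, and $\{\gamma,\gamma+1-\mu_1-\mu_2\}$ at $\infty$, and it has no other singular points. Hence $y_1$ and $y_2$ solve such equations, with exponents
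\begin{equation}\label{exp}
\begin{array}{c|c|c|c}
&0&1&\infty\\\hline
y_1&-\varphi_1/\pi,\ -\psi_1/\pi&-\psi_2/\pi,\ 1-\varphi_2/\pi&1+\xi/\pi,\ 1+(\rho_1+\rho_2-2\xi)/\pi\\
y_2&-\psi_1/\pi,\ 1-\varphi_1/\pi&-\varphi_2/\pi,\ -\psi_2/\pi&1+\xi/\pi,\ 1+(\rho_1+\rho_2-2\xi)/\pi
\end{array}
\end{equation}
This gives the analytic continuation. If $y_j$ is continued through $(0,1)$, then $y_j^*(s)=\overline{y_j(\bar s)}$ solves the same equation as $y_j$. For the functions used in \eqref{y}, all exponents at $0$ and $1$ exceed $-1$. The primitives of $y$ and $y^*$ are therefore continuous at these points. At infinity, \eqref{Y} gives $y=O(|s|^{-1-\xi/\pi})$.

By Lemma \ref{lem:angles},
\begin{equation}\label{four}
\max\{\psi_1,\ \pi+\xi-\varphi_2\}\le\eta_1\le\min\{\varphi_1,\ \pi+\xi-\psi_2\},
\end{equation}
and at least one of the two angles on each side differs from $\eta_1$. The differences between an angle on the right and one on the left are $\varphi_1-\psi_1$, $\varphi_2-\psi_2$, $\pi m$ and $\pi(1-n)$. So the four angles span an interval $I$ of length less than $\pi$. In particular $|\gamma|<1$ for both $y_1$ and $y_2$. Writing $w(u)=u^{\mu_1-1}(1-u)^{\mu_2-1}$, we have for $0<s<1$
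\begin{equation}\label{onarc}
Y=s^{-\theta_1/\pi}(1-s)^{-\theta_2/\pi}\Big[e^{i\theta_1}\int_s^1\frac{w(u)\,du}{(u-s)^{\gamma}}+e^{i(\pi+\xi-\theta_2)}\int_0^s\frac{w(u)\,du}{(s-u)^{\gamma}}\Big].
\end{equation}
By \eqref{four}, $c(y_1)<0<c(y_2)$ on $(0,1)$. In Case I, $y$ is thus a positive combination of $y_1$ and $y_2$ with $\int_0^1c(y)=0$. In Case II, $\int_0^1c(y)>0$.

Fix $s\in\overline{\HH}\setminus\{0,1\}$ and let $t_u=-\arg(u-s)/\pi\in[0,1]$, which is nonincreasing in $u$. The integrand of \eqref{Y}, with the prefactor included, has argument
\[
\theta_1(t_0-t_u)+(\pi+\xi-\theta_2)(t_u-t_1)+(\pi+\xi)t_1\ \in\ (t_0-t_1)I+(\pi+\xi)t_1 .
\]
This interval is the same for $y_1$ and $y_2$ and has length less than $\pi$. This proves (a), and (b) follows.

For (c), note that $\mu_1\ge\gamma$ for both functions. As $s\downarrow0$, the second integral in \eqref{onarc} is $O(s^{\mu_1-\gamma})$. By Fatou's lemma the first is bounded away from zero, and tends to infinity if $\mu_1=\gamma$. Hence $\arg Y\to\theta_1$. For $y_1$ we have $\mu_1-\gamma=(\varphi_1-\psi_1)/\pi$, so the same bounds give $s^{\psi_1/\pi}|y_1|\to\infty$, also when $\varphi_1=\psi_1$. On the other hand $y_2=O(s^{-\psi_1/\pi})$ by \eqref{exp}. Thus $y_1$ dominates at $0$ in Case I. In Case II the limit is $\psi_1=\beta_1=\rho_1$. In the same way $y_2$ dominates at $1$.

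For (d), let $\mathcal M$ denote continuation once counterclockwise around $0$, acting on germs at a point of the negative axis. The germ of $y_j$ is real there, so $\mathcal M^{-1}y_j=\overline{y_j^*}$ and $\mathcal My_j=y_j^*$ on that axis. By \eqref{exp}, $\mathcal M$ has the eigenvalues $e^{-2i\varphi_1}$ and $e^{-2i\psi_1}$ on each of the two solution spaces. The Cayley--Hamilton theorem gives
\[
y^*-(e^{-2i\varphi_1}+e^{-2i\psi_1})y+e^{-2i(\varphi_1+\psi_1)}\overline{y^*}=0 .
\]
Multiplying by $e^{i(\varphi_1+\psi_1)}=-e^{i\beta_1}$, we obtain $\re(e^{i\beta_1}y^*/y)=-\cos(\varphi_1-\psi_1)=\cos(2\varphi_1-\beta_1)$, which is (d).
\end{proof}

We do not yet know that $z$ is injective, so we construct the Hessian of $v$ as a function of $s$. Let $z^*$ be the primitive of $Ky^*$ which equals $\bar z$ on $[0,1]$. Put
\[
f=2(\lambda^*-c(z)),\qquad G=-\frac{\bar g}{g}f+\frac{2c(g)}{g}(z^*-\bar z),
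\]
and define a symmetric real bilinear form, depending on $s\in\overline{\HH}$, by
\[
H(a,a')=\tfrac12\re(Gaa')+\tfrac12f\re(a\overline{a'}),\qquad a,a'\in\mathbb C .
\]
Equivalently, $H$ is determined by
\begin{equation}\label{Hg}
\tr H=f,\qquad H(g,a)=c(g)\re\big((z^*-\bar z)a\big).
\end{equation}
The entries of $H$ are harmonic. Near each point of $\overline{\HH}\setminus\{0,1\}$ we may use $z$ as a coordinate, and directional derivatives will refer to this coordinate. We have $G_{\bar z}=\bar gh/g-2c(g)/g=-\bar h=f_z$. This is the condition for $H$ to be locally a Hessian, with $G=4v_{zz}$ and $f=4v_{z\bar z}$. Hence
\[
T(a,a',a''):=\partial_aH(a',a'')
\]
is symmetric in its three arguments, and $\tr T(a,\cdot,\cdot)=-2c(a)$.

\begin{lemma}\label{lem:H}
The form $H$ is continuous on $\overline{\HH}\cup\{\infty\}$, and
\begin{equation}\label{bc}
H=f\,\frac{\nu\otimes\nu}{\sigma_\nu^2}\quad\text{on }[0,1],\qquad H(e_j,r_j)=0\quad\text{on side }j .
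\end{equation}
\end{lemma}

\begin{proof}
The first identity follows from \eqref{Hg}, since $\nu(g)=0$ and $\tr(\nu\otimes\nu)=\sigma_\nu^2$. Dropping the index $1$, we have
\[
H(1,e^{i\rho})=-f\sin\beta\sin\eps+|h|\sin(\eta-\eps)\re\big(e^{i\beta}(z^*-\bar z)\big).
\]
On side 1 the coordinate $z$ is real, and the derivative of this expression along the side is
\[
2|h|\sin\eta\sin\beta\sin\eps+|h|\sin(\eta-\eps)\big(\re(e^{i\beta}y^*/y)-\cos\beta\big).
\]
It vanishes by Lemma \ref{lem:y}(d) and \eqref{char}. Thus $H(e_1,r_1)$ is constant on $(-\infty,0]$. This used only that $y$ is a real combination of $y_1$ and $y_2$. The reflection $z(s)\mapsto e^{i\xi}\overline{z(1-\bar s)}$ preserves \eqref{Hg} and exchanges the indices $1$ and $2$ in these formulas. So $H(e_2,r_2)$ is constant on $[1,\infty)$. Both constants are zero. Indeed, $H=0$ at $s=1$, and in Case I also at $s=0$, because $f=0$ there. In Case II, $H(e_1,\cdot)=0$ at $s=0$ because $\nu(e_1)=0$.

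It remains to show that $z^*$ has a limit at $\infty$. If $(\alpha_1,\alpha_2)\ne(0,0)$, then $\rho_1+\rho_2>2\xi$. Both exponents at $\infty$ in \eqref{exp} then exceed $1$, and the limit exists. If $\alpha_1=\alpha_2=0$, the exponents are $1$ and $1+\xi/\pi$, so $z^*=C\log s+C'+o(1)$. In this case $H(e_1,e_2)$ vanishes on both sides. It differs from $\re(C''\log s)$, where $C''=Cc(g)e_1e_2/g$, by a function with a limit at $\infty$. Letting $s\to+\infty$ gives $\re C''=0$. Comparing with $s\to-\infty$ then gives $C''=0$.
\end{proof}

\begin{lemma}\label{lem:convex}
The form $H$ is positive semidefinite on $\overline{\HH}\cup\{\infty\}$.
\end{lemma}

\begin{proof}
Consider the harmonic functions $P_j=H(e_j,e_j)$, $Q_j=H(r_j,r_j)$ and $M=H(r_1,r_2)$. By \eqref{basis} and \eqref{bc},
\begin{equation}\label{side}
M=-\alpha_kQ_j,\qquad P_k=Q_j+\alpha_j^2P_j\qquad\text{on side }j .
\end{equation}
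In the interior of side $j$ we also have $T(e_j,e_j,r_j)=0$, and $r_j$ points strictly into the domain.

\emph{Step 1: $M\le0$.} We first check the three vertices. Since $\nu(r_1)=\kappa_2\vartheta$ and $\nu(r_2)=-\kappa_1\vartheta$, the function $M$ is a negative multiple of $f$ on $[0,1]$. So $M\le0$ at $0$ and $1$ by Lemma \ref{lem:y}(b). If $\alpha_1\alpha_2=0$, then $M(\infty)=0$ by \eqref{side}. Otherwise \eqref{bc} shows that the matrix of $H(\infty)$ in the basis $e_1,e_2$ is a multiple of the positive definite matrix
\[
\begin{pmatrix}\alpha_2&\alpha_1\alpha_2\\ \alpha_1\alpha_2&\alpha_1\end{pmatrix}.
\]
The multiple is positive because $\tr H(\infty)=2\lambda^*>0$. Hence $M(\infty)<0$ by \eqref{side}.

Suppose that the maximum of $M$ is positive. Then $M$ is not constant, and the maximum is attained at some $s_0\in\R\setminus\{0,1\}$. There the tangential derivative of $M$ vanishes and, by Hopf's lemma, every strictly inward derivative is negative.

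Suppose $s_0$ lies on side $j$. Then \eqref{side} gives $\alpha_k>0$ and $T(e_j,r_j,r_j)=0$ at $s_0$. So $e_j$ is in the kernel of the form $T(r_j,\cdot,\cdot)$. This form has rank at most one and trace $-2c(r_j)\le0$, and is therefore negative semidefinite. By \eqref{basis},
\[
\partial_{r_j}M=T(r_j,r_j,r_k)=-\alpha_kT(r_j,r_j,r_j)\ge0,
\]
a contradiction.

Suppose $s_0\in(0,1)$, and let $\tau=y(s_0)$. The tangential derivative of $f$ vanishes, so $c(\tau)=0$. By Lemma \ref{lem:y}(a) this forces $\arg\tau=\eta_1$, so $-h$ is an inward normal. Differentiating \eqref{bc} along the boundary gives $T(\tau,\cdot,\cdot)=0$. Thus $T$ is a multiple of $c\otimes c\otimes c$, and its trace shows that $T=-2|h|^{-2}c\otimes c\otimes c$. Hence
\[
\partial_{-h}M=2c(r_1)c(r_2)\ge0,
\]
again a contradiction. We conclude that $M\le0$. In particular, on $[0,1]$ we have $f\ge0$ and $H$ is positive semidefinite.

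\emph{Step 2: $Q_j\ge0$ on side $j$.} If $\alpha_k>0$, this follows from Step 1 and \eqref{side}. If $\alpha_k=0$, then $r_k=e_j$ and $M$ attains its maximum $0$ at every point of side $j$. Hence $\partial_{e_j}Q_j=\partial_{r_j}M\le0$ there. So $Q_j$ is nonincreasing as $z$ moves from $0$ to $b_j$, and it is nonnegative at $b_j$ by Step 1.

\emph{Step 3: $P_j\ge0$.} Let $p_j=\min\{0,\min P_j\}$ and suppose $p_j<0$. The minimum is not attained on $[0,1]$. By Hopf's lemma it is not attained in the interior of side $j$, where $\partial_{r_j}P_j=T(e_j,e_j,r_j)=0$. So it is attained on side $k$, and \eqref{side} and Step 2 give $p_j\ge\alpha_k^2p_k$. This inequality also holds when $p_j=0$. Hence $p_j\ge\alpha_1^2\alpha_2^2p_j$, and $p_j=0$.

On side $j$ the form $H$ is now diagonal in the basis $e_j,r_j$, with nonnegative entries. For each $a$, the harmonic function $H(a,a)$ is therefore nonnegative on the whole boundary, and hence everywhere.
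\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fb}]
(A) By \eqref{basis}, every vector of $\R_+^2$ has nonnegative coordinates in the basis $e_j,r_j$. So for $a\in\R_+^2$ the harmonic function $H(g,a)$ is nonnegative on both sides. It vanishes on $[0,1]$, and is thus nonnegative everywhere. At $s\in(0,1)$, with $\tau=y(s)$, formula \eqref{Hg} gives its inward normal derivative as
\[
\partial_{i\tau}H(g,a)=2c(g)\re(i\bar\tau a),
\]
which is a positive multiple of $\det(a,\tau)$. Taking $a=e_1$ and $a=e_2$ shows that $x_2$ is nondecreasing and $x_1$ is nonincreasing along $\Gamma$.

If $H(g,g)$ vanished identically, then so would $H(g,\cdot)$ by Lemma \ref{lem:convex}. We would then have $z^*=\bar z$ on $\HH$, which is impossible. So $H(g,g)>0$ in $\HH$, and Hopf's lemma gives $\nu(\tau)>0$. Lemma \ref{lem:y}(c) gives the tangents at the two ends. They are transversal to $g$ and to the adjacent axis. Thus $\Gamma$ is a simple $C^1$ arc which meets the axes only at its ends. Together with Lemma \ref{lem:y}(b), this shows that $z$ maps $\R\cup\{\infty\}$ injectively onto a Jordan curve. By the argument principle, $z$ is a conformal map onto its interior and a homeomorphism of the closures. The inequality $c\le\lambda^*$ on $\Gamma$ was obtained in Step 1 of Lemma \ref{lem:convex}.

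(B) Let $K>0$ be arbitrary for the moment. The interior of $N$ is a simply connected Lipschitz domain, and $H\circ z^{-1}$ is continuous on $N$. So there is $v\in C^2(N)$ with $D^2v=H\circ z^{-1}$, $v(0)=0$ and $\nabla v(0)=0$. By \eqref{Hg} and \eqref{bc}, we have $\A v+c=\lambda^*$ on $N$ and $\partial_{r_j}v=0$ on $[0,b_j]$, and $\partial_gv$ equals a constant $\hat q$ on $\Gamma$. Integrating \eqref{bc} along $\Gamma$ gives
\[
\hat q=\kappa_1\partial_{r_1}v(b_2)=\kappa_1\frac{\nu(r_1)}{\sigma_\nu^2}\int_\Gamma f\,d\nu ,
\]
which is the right side of \eqref{norm}. By \eqref{basis} we also have
\begin{equation}\label{qb}
\hat q=\kappa_k\vartheta\,\partial_{e_j}v(b_j),\qquad j=1,2 .
\end{equation}
As $D^2v(0)$ is nonzero and positive semidefinite, $\partial_{e_j}^2v(0)>0$ for some $j$. Then $\partial_{e_j}v(b_j)>0$, so $\hat q>0$. We now choose $K$ so that $\hat q=q$.

Let $\ell$ be a linear form with $\ell(g)=1$. By (A), $\nu$ is a $C^1$ parameter on $\Gamma$. Define $\Phi$ on $[\nu(b_1),\nu(b_2)]$ by requiring $v=q\ell+\Phi(\nu)$ on $\Gamma$. Since $\partial_gv=q$ there, \eqref{bc} gives
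\[
\nabla v=q\ell+\Phi'(\nu)\nu,\qquad \Phi''(\nu)=2(\lambda^*-c)/\sigma_\nu^2\ge0\qquad\text{on }\Gamma .
\]
Extend $\Phi$ to $\R$ by its tangent lines, and put $v=q\ell+\Phi(\nu)$ on $\R_+^2\setminus N$. The derivatives up to order two match along $\Gamma$. Moreover, $\Phi''$ vanishes at $\nu(b_2)$, and in Case I also at $\nu(b_1)$. In Case II we have $\nu\ge\nu(b_1)=0$ on the whole quadrant. Hence $v\in C^2(\R_+^2)$ is convex and Lipschitz, with a bounded, uniformly continuous Hessian.

A point $x\notin N$ of the quadrant is of one of two kinds. If $\nu(x)\in[\nu(b_1),\nu(b_2)]$, then $x=x'+ug$ with $x'\in\Gamma$ and $u>0$. In this case $\A v(x)=\lambda^*-c(x')>\lambda^*-c(x)$. Otherwise $x=b_j+te_j+ug$ with $t>0$, $u\ge0$ and $c(b_j)=\lambda^*$. In this case $\A v(x)=0>\lambda^*-c(x)$. This proves the first line of \eqref{hjb}. The second line follows from convexity along rays in the direction $g$. It is strict in the interior of $N$ because $H(g,g)>0$ there.

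On $F_j\setminus N$ we have $\nabla v=\nabla v(b_j)$, so $\partial_{r_j}v=0$ on all of $F_j$. On $F_k$ we have $\partial_{r_j}v=\vartheta\,\partial_{e_k}v\ge0$ by \eqref{basis} and convexity. On $\Gamma$ and outside $N$ the gradient lies on the segment between $\nabla v(b_1)$ and $\nabla v(b_2)$, so $\partial_{r_j}v\ge0$ there as well. Inside $N$ we have $\Delta\partial_{r_j}v=-2c(r_j)\le0$, and the minimum principle completes the proof.
\end{proof}

We next construct the policy which keeps the state in $N$. The argument is a local version of the contraction argument in \cite{HR}.

\begin{lemma}\label{lem:reflect}
For $x\in N$ there is a continuous admissible policy $Z^*$, adapted to $W$, under which $X$ stays in $N$, $U^j$ increases only when $X\in F_j$, and $D$ increases only when $X\in\Gamma$.
\end{lemma}

\begin{proof}
Write $\Gamma$ as a $C^1$ graph $\ell=\Psi(\nu)$, and extend $\Psi$ by its tangent lines. Put
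\[
(\zeta_0,d_0)=(\Psi(\nu)-\ell,\,-g),\qquad(\zeta_1,d_1)=(x_2,r_1),\qquad(\zeta_2,d_2)=(x_1,r_2).
\]
Then $N=\{\zeta_0,\zeta_1,\zeta_2\ge0\}$ and $\zeta_a(x+ud_a)=\zeta_a(x)+u$ for $a=0,1,2$. At most two constraints are active at any point of $N$. Where $a$ and $b$ are both active, we claim that
\begin{equation}\label{corner}
|\partial_{d_b}\zeta_a|\,|\partial_{d_a}\zeta_b|<1 .
\end{equation}
At the origin the product is $\alpha_1\alpha_2$. At $b_j$, let $\theta\in[\rho_j,\pi)$ be the angle at which $\Gamma$ leaves $F_j$. The product is then
\[
\frac{\sin\eps_j\sin(\theta-\rho_j)}{\sin\rho_j\sin(\theta-\eps_j)}=1-\frac{\sin\theta\sin\beta_j}{\sin\rho_j\sin(\theta-\eps_j)}<1 .
\]

Fix a corner. After changing $\Psi$ away from it, we may assume that \eqref{corner} holds with each factor replaced by its supremum over the plane. Let $\omega$ be a continuous path starting in $N$ near the corner. Consider
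\[
L^a_t=\sup_{u\le t}\big(-\zeta_a(\omega_u+d_bL^b_u)\big)^+,\qquad L^b_t=\sup_{u\le t}\big(-\zeta_b(\omega_u+d_aL^a_u)\big)^+ .
\]
Substituting one equation in the other gives a contraction in the supremum norm. So there is a unique continuous solution. It is nonanticipating, and $L^a_t+L^b_t\le C\sup_{u\le t}|\omega_u-\omega_0|$. By the one-dimensional Skorokhod lemma, $\omega+d_aL^a+d_bL^b$ has the required properties as long as it stays near the corner. Near any other point of $N$ at most one such equation is needed.

By compactness there is $\delta>0$ such that, from every starting point in $N$, one of finitely many local constructions is valid until the driving path has moved by $\delta$. We concatenate them at the successive times at which $W$ has moved by $\delta$. These times tend to infinity.
\end{proof}

The vectors $r_1,r_2,-g$ positively span the plane. For $x\notin N$ we may therefore let $Z^*$ begin with a jump into $N$.

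\begin{theorem}\label{thm:opt}
Assume (i)--(iv). For every initial state and every admissible policy $Z$,
\[
J(Z)\ge\lambda^*=J(Z^*),
\]
where $\lambda^*$ and the reflecting curve $\Gamma$ are given by \eqref{Y}--\eqref{norm}.
\end{theorem}

\begin{proof}
Let $p$ be the linear form with $p(r_j)=-q_j$, and put $\tilde v=v+p$. By \eqref{hjb} and (iv), we have $\partial_{r_j}\tilde v\ge-q_j$ and $\partial_g\tilde v\le q_d$. We apply It\^o's formula to a $C^2$ extension of $\tilde v$. At a jump we integrate $\nabla\tilde v$ along the segment from $X_{t-}$ to $X_t$, which lies in the quadrant. This gives
\[
\int_0^Tc(X_t)\,dt+q_1U_T^1+q_2U_T^2+q_dD_T\ \ge\ \lambda^*T+\tilde v(x)-\tilde v(X_T)+\int_0^T\nabla\tilde v(X_{t-})\,dW_t .
\]
The last term is a martingale, and $|\tilde v|\le Cc$ on the quadrant. If $J(Z)<\infty$, then $\int_0^T\E c(X_t)\,dt=O(T)$, and hence $\liminf_{T\to\infty}\E c(X_T)/T=0$. Taking expectations yields $J(Z)\ge\lambda^*$. Under $Z^*$ the inequality is an equality after the initial jump, and $X$ is bounded. So $J(Z^*)=\lambda^*$.
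\end{proof}

The effect of volatility can now be read off. Part (B) below uses the comparison argument of \cite{Al}; the convexity which that argument needs is supplied by Theorem \ref{thm:fb}.

\begin{corollary}\label{cor:vol}
(A) Replacing $(\Sigma,q)$ by $(\sigma^2\Sigma,tq)$, with $\sigma,t>0$, multiplies $N$ and $\lambda^*$ by $\sigma\sqrt t$. In particular, a proportional increase in volatility expands $N$.

(B) Replacing $\Sigma$ by a matrix $\hat\Sigma$ with $\hat\Sigma-\Sigma$ positive semidefinite does not decrease $\lambda^*$. It does not move $b_2$ towards the origin, nor, in Case I, $b_1$.
\end{corollary}

\begin{proof}
In (A) the angles are unchanged, and \eqref{norm} gives the factor. The set $N$ is star-shaped about $0$ because $\Gamma$ is monotone. In (B) the convex function $v$ satisfies the inequalities in \eqref{hjb} also for $\hat\Sigma$. The proof of Theorem \ref{thm:opt} then bounds the new optimal cost from below by $\lambda^*$. The end points in question lie on the line where $c$ equals the optimal cost.
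\end{proof}

\section{Explicit Illustrations}

The decimal values in this section are numerical evaluations of the stated integrals and series. No proof depends on them.

\subsection{Example A: Two Queues in Series}

Consider two exponential servers in series, with arrival and service rates equal to one, where arrivals may be rejected. The data of the Brownian model are
\[
\Sigma=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad r_1=e_2,\qquad r_2=e_1-e_2,\qquad g=e_1,\qquad c(x)=x_1+x_2 .
\]
This is Case II, with $\xi=\eps_2=\rho_1=\pi/3$ and $\rho_2=\eta_1=\eta_2=2\pi/3$. Equation \eqref{char} gives $\psi_1=\pi/3$, $\varphi_1=\pi$ and $\psi_2=\varphi_2=2\pi/3$. Hence $m=1/3$ and $n=2/3$.

Let $w(u)=u^{-1/3}(1-u)^{-2/3}$. The directions $e^{i\pi/3}$ and $e^{2\pi i/3}$ in \eqref{onarc} are $e_2$ and $e_2-e_1$, up to a common factor which we absorb in $K$. The optimal curve is therefore
\begin{align*}
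x_1(s)&=K\int_s^1w(t)\int_0^t\frac{w(u)}{(t-u)^{1/3}}\,du\,dt,\\
x_1(s)+x_2(s)&=\lambda^*-K\int_s^1w(t)\int_t^1\frac{w(u)}{(u-t)^{1/3}}\,du\,dt,\qquad 0\le s\le1 .
\end{align*}
At $s=0$ the two double integrals are equal by symmetry, and $x_2(0)=0$. Consequently
\[
b_1=(\lambda^*/2,\,0),\qquad b_2=(0,\,\lambda^*).
\]
The curve leaves $b_1$ vertically and reaches $b_2$ with slope $-1$. By Selberg's integral \cite[Theorem 8.1.1]{AAR}, $\lambda^*=K\,\mathrm B(\frac13,\frac13)^2$. Condition \eqref{norm} reads $q=\int_\Gamma(\lambda^*-x_1-x_2)\,dx_2\approx154.84\,K^2$. Hence
\begin{equation}\label{tandem}
\lambda^*\approx2.257\sqrt q .
\end{equation}

\subsection{Example B: Simultaneous Control of Two Stocks}

Let $\Sigma$ be the identity, $\alpha_1=\alpha_2=0$, $g=(1,1)$ and $c(x)=x_1+x_2$. This is Case I, with $\xi=\pi/2$, $\varphi_j=7\pi/8$, $\psi_j=3\pi/8$ and $m=n=3/4$. By symmetry $y$ is proportional to $y_1+y_2$. The identity ${}_2F_1(\frac14,\frac34;\frac32;t)=(2/(1+\sqrt{1-t}))^{1/2}$ shows that $y$ is proportional to
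\[
(-s)^{-7/8}(1-s)^{-7/8}\big(\sqrt{1-s}+\sqrt{-s}\big)^{1/2}.
\]
The substitution $\omega=\sqrt{1-s}-\sqrt{-s}$ maps $\HH$ onto the first quadrant of the unit disc. With a new constant $K$, it turns \eqref{z} into
\begin{equation}\label{star}
z=K\int_0^\omega(1-t^4)^{-3/4}\,dt .
\end{equation}
Thus $\lambda^*=\frac14\mathrm B(\frac14,\frac14)K$. Condition \eqref{norm} becomes
\[
q=(\lambda^*)^2-2\operatorname{area}(N)=(\lambda^*)^2-\tfrac{\pi}{2}K^2\,{}_3F_2\big(\tfrac34,\tfrac34,\tfrac14;1,\tfrac54;1\big),
\]
so that $\lambda^*\approx1.624\sqrt q$. The curve meets each axis at an interior angle of $\pi/8$. Hence $N$ is not convex, although $c$ and $v$ are.

The same formula solves a problem in the whole plane. Let a standard planar Brownian motion be controlled in the four directions $(\pm1,\pm1)$ at unit cost $q$, with running cost $|x_1|+|x_2|$. After a rotation by $\pi/4$, this is the two-sided control of two independent stocks whose running cost is proportional to the larger absolute deviation. The function $v(|x_1|,|x_2|)$ is $C^2$ by \eqref{bc} and \eqref{hjb}, and it satisfies the corresponding inequalities. The image of the whole unit disc under \eqref{star} is a four-pointed star. At its tips the product in \eqref{corner} is $\tan^2(\pi/8)<1$. The proofs of Lemma \ref{lem:reflect} and Theorem \ref{thm:opt} therefore show that reflection in this star is optimal, with the same cost $\lambda^*$.

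\section{Optimal Admission to a Balanced Network}

We now return to queues with discrete jobs. Assume (i)--(iii), with $\alpha_1,\alpha_2\in[0,1]$ and $g\in\mathbb Z_+^2$. Orders arrive in a Poisson stream of rate one. An admitted order adds $g$ to the vector $X$ of queue lengths, and a rejected order costs $q$. Station $k$ serves at the exponential rate $\kappa_j$ whenever it is not empty. A job served there moves to station $j$ with probability $\alpha_j$, and leaves otherwise. The mean displacement caused by such a service is $-r_j$, so (ii) says that the network is balanced. Let
\[
\Sigma=gg^\top+\sum_{j=1}^2\kappa_j\big[(1-\alpha_j)e_ke_k^\top+\alpha_j(e_j-e_k)(e_j-e_k)^\top\big],
\]
which is nonsingular because $\alpha_1\alpha_2<1$. Let $\lambda$, $N$ and $v$ be the optimal cost, region and function of Theorem \ref{thm:fb} for these data and $q=1$.

\begin{theorem}\label{thm:queue}
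In this network, the least long-run average of expected holding and rejection costs over all nonanticipating admission policies is $\lambda\sqrt q+o(\sqrt q)$ as $q\to\infty$. The policy which admits an order exactly when $X\in\sqrt q\,N$ has cost $\lambda\sqrt q+o(\sqrt q)$.
\end{theorem}

\begin{proof}
Below, $C$ denotes constants independent of $q$. The function $V(x)=q^{3/2}v(x/\sqrt q)$ satisfies \eqref{hjb} with $\lambda^*=\lambda\sqrt q$ and the region $\sqrt q\,N$. Its Hessian is $\sqrt q\,D^2v(x/\sqrt q)$.

Let $a_t\in\{0,1\}$ indicate that an order arriving at time $t$ would be rejected, and let $\iota_j$ be the indicator of $F_j$. Write $\LL V$ for the drift of $V(X_t)$, and expand each jump to second order. The first order terms sum to
\[
(1-a)\partial_gV-\sum_j(1-\iota_j)\kappa_j\partial_{r_j}V=-a\,\partial_gV ,
\]
by (ii) and because $\partial_{r_j}V=0$ on $F_j$. Since $D^2v$ is bounded and uniformly continuous, we obtain, uniformly in the state and in $a$,
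\begin{equation}\label{taylor}
\LL V=\A V-a\,\partial_gV+O(\sqrt q)(a+\iota_1+\iota_2)+o(\sqrt q).
\end{equation}
Moreover, $\E X_T=x+\sum_j\kappa_jr_j\,\E\int_0^T(\iota_j-a)\,dt$, and hence
\begin{equation}\label{flow}
\E\int_0^T\iota_j\,dt\le\E\int_0^Ta\,dt+C(|x|+\E|X_T|).
\end{equation}

Consider a policy with finite average cost $J$. Then $\E|X_T|/T\to0$ along some sequence $T\to\infty$. Along this sequence, Dynkin's formula together with \eqref{hjb}, \eqref{taylor} and \eqref{flow} gives
\[
(1+C/\sqrt q)\,J\ge\lambda\sqrt q-o(\sqrt q).
\]
The error terms do not depend on the policy, so this is the required lower bound.

Now let $a$ be the indicator of $X\notin\sqrt q\,N$. The convex function $v$ is nonnegative and vanishes at $0$. No point of $\Gamma$ minimizes $v$, by \eqref{hjb} and, at the two ends, by \eqref{qb}. So $v>0$ on $\Gamma$, and convexity along rays gives $v(x)\ge|x|/C$ outside $N$.

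For large $q$, \eqref{taylor} gives $\LL V\le-q/2$ outside $\sqrt q\,N$. On $\sqrt q\,N$ we have $\LL V\le C\sqrt q$ and $V\le Cq^{3/2}$. The jumps of $V(X)$ are at most $Cq$ in size. Hence
\[
\LL(V^2)\le-qaV+Cq^2 .
\]
It follows that $\E|X_T|=o(T)$, and that the upper long-run average of $\E[aV(X)]$ is at most $Cq$. Outside $\sqrt q\,N$ we have $V(x)\ge q|x|/C$ and $|x|\ge\sqrt q/C$. So the corresponding averages of $a\,c(X)$ and of $a$ are at most $C$ and $C/\sqrt q$. By \eqref{flow}, the latter bound also holds for $\iota_j$. Finally, \eqref{hjb} and \eqref{taylor} give
\[
c+qa\le\lambda\sqrt q-\LL V+ac+C\sqrt q\,(a+\iota_1+\iota_2)+o(\sqrt q).
\]
Averaging and using $V\ge0$ proves the upper bound.
\end{proof}

For the two queues in series of Example A, the constant $\lambda$ is the one in \eqref{tandem}. A standard alternative is window flow control \cite{La}, also known as CONWIP, which admits an order when fewer than $L$ jobs are present. Its stationary distribution is uniform on $\{x\in\mathbb Z_+^2:x_1+x_2\le L\}$, so its cost is $2L/3+2q/(L+2)$. The minimum over $L$ is $(4/\sqrt3)\sqrt q+O(1)$. By Theorem \ref{thm:queue}, the ratio of the best window cost to the optimal cost converges to $4/(\sqrt3\,\lambda)\approx1.023$.

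\section{Conclusions}

We solved a class of stationary singular control problems for driftless planar Brownian motion with linear holding costs. The optimal boundary is an explicit hypergeometric curve. As in the one-dimensional model with piecewise linear costs, it scales linearly with volatility. Unlike the interval in that model, the continuation region need not be convex.

The restrictions enter the proof at identifiable places. The absence of drift and discounting, together with the linear cost, makes the entries of the Hessian harmonic. The use of one downward direction leaves three boundary arcs, and hence a differential equation with three singular points. The conditions $\alpha_j\ge0$ and $c(r_j)\ge0$ are used to locate the exponents and in the maximum principle. With separate admission control at both stations, or with holding costs that make deliberate idling worthwhile, a second free boundary appears. We expect Fuchsian equations with four singular points to govern those problems, but we have not proved this.

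\end{document}
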